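\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}[1]{\langle #1\rangle}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\RBM}{RBM}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bin}{bin}

\title{\sc Scaling of the Expected Approximation Error\\
of Restricted Boltzmann Machines\\ with Size and Weight Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit of the expected Kullback-Leibler divergence from a
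symmetric Dirichlet random distribution to the restricted Boltzmann machine
with $n$ visible units, $m$ hidden units, and weights of $b\gg\log n$ bits.
If $mn\min\{b,n\}/2^n\to c$, then the limit is the value at $c$ of Shannon's
distortion-rate function of a gamma variable. Thus, up to $n$ bits per weight,
the machine is asymptotically as accurate as any representation of the same
storage size, and further precision does not help. For the uniform prior and
unrestricted real weights, the error tends to $1-\gamma$, as conjectured by
Mont\'ufar and Rauh for low-dimensional machines, if and only if
$m=o(2^n/n^2)$. Just above this scale it tends to zero, although the dimension
of the model is still a vanishing fraction of that of the simplex.
\end{abstract}

\section{Introduction}

Let $\Mcal$ be a set of probability distributions on a set $\Xcal$ with $N$
elements. The error made by $\Mcal$ on a target distribution $p$ is
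\[
  D(p\|\Mcal)=\inf_{q\in\Mcal}D(p\|q),\qquad
  D(p\|q)=\sum_{x\in\Xcal}p(x)\log\frac{p(x)}{q(x)}.
\]
Logarithms are natural unless a base is shown, and $\ex{\cdot}$ denotes
expectation.

Mont\'ufar and Rauh~\cite{MR14} computed $\ex{D(p\|\Mcal)}$ under Dirichlet
priors for several classes of exponential families. Under the uniform prior,
all their small models have the same limiting error $1-\gamma\approx0.4228$,
where $\gamma$ is Euler's constant. This is also the error of the model that
consists of the uniform distribution $u$ alone. They proposed that this is the
rule for low-dimensional models of practical interest, and they conjectured it
specifically for restricted Boltzmann machines (RBMs). They also noted that
dimension cannot be the whole story, because of space-filling curves.

We ask: How large must an RBM be before it improves on $u$ for a typical
target? What is its error from then on? And what role does the size of the
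weights play?

Let $N=2^n$. The earlier bounds for an RBM with $m$ hidden units come from
submodels. The maximal error is at most about $n-1-\log_2(m+1)$
bits~\cite{MRA11}, and it is zero once
$m\ge 2(\log n+1)2^n/(n+1)$~\cite{MR17}; see also the survey~\cite{M18}. These
bounds fall below $1-\gamma$ only when the machine has more than $N$
parameters.

We show that the error is governed by a single quantity,
\[
  c=\frac{(\text{number of parameters})\cdot\min\{b,n\}}{N},
\]
where $b\gg\log n$ is the number of bits per parameter. The error converges to
an explicit distortion-rate function $\Dcal(c)$, which decreases strictly from
$1-\gamma$ to $0$. The limit is the same for real parameters bounded by $2^b$,
including $b=\infty$. This proves the conjecture and gives its exact range. By
Shannon's converse, no set of $2^{cN}$ distributions does better than
$\Dcal(c)$. So for $b\le n$ an RBM uses asymptotically all of its stored bits.

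Our lower bound counts sign patterns of polynomials, as is standard in
learning theory~\cite{GJ95,W68}. Most of the work lies in the matching
construction. The idea of storing many bits of a table in each weight goes
back to Nechiporuk and Lupanov~\cite{N64,L73}, whose threshold circuits have
several layers. The closest recent result is Johnston's theorem~\cite{J26}
that $O(2^n/n^2)$ hyperplanes cover any subset of the cube exactly, and we use
one of his lemmas. Our setting has three further difficulties. No constant
factor may be lost. A hidden unit contributes a convex ramp with coefficient
$+1$, and not the indicator of a hyperplane. Finally, the ramps add up to far
more than $2^b$, and must be cancelled by units with $b$-bit weights.

Section~\ref{sec:prelim} introduces the models and the distortion-rate
function. The results are stated in Section~\ref{sec:results} and discussed in
Section~\ref{sec:discussion}. All proofs are in Appendix~\ref{sec:proofs}.

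\section{Preliminaries}\label{sec:prelim}

\subsection{Boltzmann machines}

Throughout, $\Xcal=\{0,1\}^n$, $N=2^n$, and limits refer to $n\to\infty$. A
\emph{Boltzmann machine} is given by a graph on $n$ visible and some hidden
binary units. It has a real parameter for each vertex and each edge, and it
consists of the visible marginals of the distributions proportional to
$\exp(\sum_i\theta_ix_i+\sum_{ij}\theta_{ij}x_ix_j)$.

The model $\RBM_{n,m}$ belongs to the complete bipartite graph between the
visible units and $m$ hidden units. It has $mn+m+n$ parameters, and its
elements satisfy
\[
  \log q(x)=\text{const}+w_0\cdot x+\sum_{j=1}^m\spl(w_j\cdot x+c_j),
  \qquad \spl(\lambda)=\log(1+e^\lambda).
\]
We call each term $\spl(w_j\cdot x+c_j)$ a \emph{unit}. Note that
$|\spl(\lambda)-\lambda_+|\le e^{-|\lambda|}$, where
$\lambda_+=\max\{\lambda,0\}$.

Let $\sigma=n^{-2}$. For a positive integer $b$ we consider two submodels:
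\begin{itemize}
\item In $\RBM^b_{n,m}$, all parameters are real numbers in $[-2^b,2^b]$.
\item In $\RBM^{[b]}_{n,m}$, all parameters are $b$-bit fixed-point numbers
  $j\sigma$, with $j\in\Z$ and $|j|<2^{b-1}$.
\end{itemize}
Then $u\in\RBM^{[b]}_{n,m}\subseteq\RBM^b_{n,m}$, and both models increase
with $m$. For $b=\infty$ both symbols stand for $\RBM_{n,m}$.

\subsection{Dirichlet prior and distortion-rate function}

Fix $a>0$. Let $\xi$ be a gamma variable with shape $a$ and mean $1$, let
$(\xi_x)_{x\in\Xcal}$ be independent copies, and let $S=\sum_x\xi_x$. Then
$p(x)=\xi_x/S$ has the law $\Dir_{(a,\dots,a)}$ and is independent of $S$. The
case $a=1$ is the uniform prior.

For $\xi,\eta>0$ let $d(\xi,\eta)=\xi\log(\xi/\eta)-\xi+\eta\ge0$. For any
positive vector $(\eta_x)$ with sum $S'$,
\begin{equation}\label{eq:split}
  \sum_x d(\xi_x,\eta_x)=S\,D(p\|\eta/S')+d(S,S').
\end{equation}
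The \emph{distortion-rate function} of $\xi$ is
\[
  \Dcal_a(c)=\inf\big\{\ex{d(\xi,\eta)}\;:\;I(\xi;\eta)\le c\big\},
  \qquad\Dcal_a(\infty)=0.
\]
Here $\eta$ runs over positive random variables jointly distributed with
$\xi$, and $I$ is the mutual information \emph{in bits}. See~\cite{BMDG05} for
distortions of this kind, and~\cite{T22} for divergence coverings of the
simplex by finite sets. As in~\cite{MR14}, let
$h(a)=\Gamma'(a+1)/\Gamma(a+1)+\gamma$.

\begin{lemma}\label{lem:D}
The function $\Dcal_a$ is positive, convex, continuous and strictly decreasing
on $[0,\infty)$. It starts at $\Dcal_a(0)=h(a)-\log a-\gamma$ and tends to
$0$. Moreover, $\Dcal_1(c)\ge\frac{e^{1+\gamma}}{8\pi}4^{-c}$ and
$\Dcal_1(1)<0.159$.
\end{lemma}

We use Shannon's source coding theorem~\cite[Chapter~9]{G68}, which applies
because $\ex{d(\xi,1)}<\infty$. The \emph{distortion} of a finite set
$\Ccal\subset(0,\infty)^r$ is
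$\ex{\min_{\eta\in\Ccal}\frac1r\sum_{j=1}^r d(\xi_j,\eta_j)}$.
\begin{itemize}
\item[(S1)] Every $\Ccal$ has distortion at least
  $\Dcal_a(\frac1r\log_2|\Ccal|)$.
\item[(S2)] For $R,\varepsilon>0$ there is a finite set
  $\Acal\subset(0,\infty)$ such that, for all large $r$, some
  $\Ccal\subseteq\Acal^r$ with $|\Ccal|\le2^{Rr}$ has distortion at most
  $\Dcal_a(R)+\varepsilon$.
\end{itemize}
To obtain an alphabet $\Acal$ that does not depend on $r$, concatenate copies
of one good code of slightly smaller rate, and pad with ones.

\section{Expected divergences}\label{sec:results}

The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $p\sim\Dir_{(a,\dots,a)}$ with $a$ fixed. Let $m=m(n)$ and
$b=b(n)\le\infty$ satisfy $b/\log n\to\infty$ and
\[
  \frac{mn\min\{b,n\}}{2^n}\to c\in[0,\infty].
\]
Then, both for $\Mcal=\RBM^{[b]}_{n,m}$ and for $\Mcal=\RBM^b_{n,m}$,
\[
  \ex{D(p\|\Mcal)}\to\Dcal_a(c).
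\]
In fact, $\ex{|D(p\|\Mcal)-\Dcal_a(c)|}\to0$.
\end{thm}

Taking $b=\infty$, passing to subsequences and using Lemma~\ref{lem:D}, we
obtain the range in which the conjecture of~\cite{MR14} holds.

\begin{cor}\label{cor:conj}
If $p$ is uniformly distributed on the simplex, then:
\begin{itemize}
\item $\ex{D(p\|\RBM_{n,m})}\to1-\gamma$ if and only if $mn^2/2^n\to0$,
\item $\ex{D(p\|\RBM_{n,m})}\to0$ if and only if $mn^2/2^n\to\infty$.
\end{itemize}
\end{cor}

The transition takes place at order $N/\log N$ parameters. Universal
approximation, by comparison, needs at least $N-1$.

The lower bound in Theorem~\ref{thm:main} holds for a large class of models.
Say that $\Mcal$ has a \emph{description with $W$ variables and degree
$\kappa$} if there are polynomials $(P_x)_{x\in\Xcal}$ of degree at most
$\kappa$ on $\R^W$ for which one of the following holds:
\begin{itemize}
\item[(i)] Each $q\in\Mcal$ equals $(P_x(\theta)/\sum_{x'}P_{x'}(\theta))_x$
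  for some $\theta$, with a positive denominator.
\item[(ii)] Each $q\in\Mcal$ satisfies
  $\max_x|\log(Nq(x))-P_x(\theta)|\le1/n$ for some $\theta$.
\end{itemize}

\begin{thm}\label{thm:lower}
Let $p\sim\Dir_{(a,\dots,a)}$. If $\Mcal$ has a description with $W\le N$
variables and degree $\kappa\ge1$, then
\[
  \ex{D(p\|\Mcal)}\ge
  \Dcal_a\Big(\frac WN\log_2\frac{n^3\kappa N}{W}\Big)-O(1/n).
\]
In particular, for $c<\infty$, we have $\liminf\ex{D(p\|\Mcal)}\ge\Dcal_a(c)$
in these cases:
\begin{itemize}
\item $\Mcal$ is any Boltzmann machine with at most $(c+o(1))N/n$ parameters,
\item $\Mcal=\RBM^b_{n,m}$, with $b\le n$, $b/\log n\to\infty$ and
  $mnb\le(c+o(1))N$.
\end{itemize}
\end{thm}

Exponential families have descriptions of degree $1$, and mixtures of product
distributions have descriptions of degree $n+1$. With $o(N/\log\log N)$
parameters, they therefore do not improve on $u$ in the limit. An RBM with
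that many parameters can have vanishing error.

The upper bound follows from a representation theorem. Let $\beta=\min\{b,n\}$,
and let $r$ be the least power of two with $r\ge\beta^{2/3}(\log n)^{1/3}$. If
$b/\log n\to\infty$, then
\begin{equation}\label{eq:scales}
  \log n=o(r),\qquad r=o(\beta),\qquad\beta/r=O(\sqrt r).
\end{equation}
Let $Z\subset\{0,1\}^r$ be the product of the Hamming code of length $r-1$
with $\{0,1\}$. The $2^r/r$ spheres $\{z_0\oplus e_1,\dots,z_0\oplus e_r\}$,
$z_0\in Z$, partition $\{0,1\}^r$. Hence $\Xcal$ is partitioned into the
\emph{blocks} $((x',z_0\oplus e_j))_{j=1}^r$, where $x'\in\{0,1\}^{n-r}$ and
$z_0\in Z$.

\begin{thm}\label{thm:rep}
Fix $R,\varepsilon>0$ and a finite set $\Acal\subset\R$, and let
$b/\log n\to\infty$. Let $\Ccal\subseteq\Acal^r$ with $|\Ccal|\le2^{Rr}$. Let
$f\colon\Xcal\to\Acal$ be a random function whose restrictions to the blocks
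are independent and identically distributed elements of $\Ccal$. If
\[
  m\ge(R+\varepsilon)\frac{2^n}{n\beta},
\]
then with probability tending to $1$ some $q\in\RBM^{[b]}_{n,m}$ satisfies
\[
  \log q(x)=f(x)+\mathrm{const}+O(1/n)\qquad\text{uniformly in }x.
\]
\end{thm}

In the construction, a unit stores about $n$ addresses of about $\beta$ bits
each. At all of these addresses it writes the same pattern, which fills about
$\beta/R$ entries of $f$. Elsewhere the unit produces an unwanted ramp. Since
the addresses are random, the sum of the ramps has small fluctuations. It can
therefore be removed, one Fourier coefficient at a time, by a negligible
number of further units.

\section{Discussion}\label{sec:discussion}

The results above make the principle proposed in~\cite{MR14} precise. Under
the uniform prior it takes the following form:
\begin{itemize}
\item A model that contains $u$ and has a description with $W\le N$ variables
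  and degree $\kappa$ has expected error $1-\gamma-o(1)$, provided that
  $W\log(n\kappa N/W)=o(N)$.
\end{itemize}
The logarithmic factor measures how far a model can behave like a
space-filling curve. For RBMs this behavior really occurs, and it is
controlled by the size of the weights. With unrestricted weights the plateau
at $1-\gamma$ ends at order $N/\log N$ parameters. With weights bounded by
$n^C$ it lasts for $o(N/\log\log N)$ parameters, by Theorem~\ref{thm:lower} and
the degree bound in its proof. For large fixed $C$ this order is sharp, as a
diagonal argument applied to Theorem~\ref{thm:main} shows.

With unrestricted weights, no Boltzmann machine has a smaller limiting error
than the RBM with the same number of parameters. So depth gives no advantage
on typical targets, in contrast to the separations known for structured
targets~\cite{MCPZ13,RD26}.

Unions of partition models with two parts were studied numerically
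in~\cite{MR14}, as a step towards RBMs. Theorem~\ref{thm:rep} gives a direct
link. Take $|\Acal|=2$ and $\Ccal=\Acal^r$. Then, for almost every bipartition
of $\Xcal$, the member of its partition model with a prescribed ratio of the
two values is approximated with $(1+\varepsilon)2^n/(n\beta)$ hidden units.

Our statements are asymptotic and concern representation. They do not say that
training finds the weights. Two questions about the expected error remain
open:
\begin{itemize}
\item What is the limit for $b=O(\log n)$, and in particular for real weights
  bounded by a constant?
\item What is the error under sparse priors, with $Na=N^{\vartheta}$ and
  $0<\vartheta<1$?
\end{itemize}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection*{The distortion-rate function}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Clearly $\Dcal_a$ is non-increasing. It is convex, because $I$ is convex and
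$\ex d$ is linear in the conditional law of $\eta$ given $\xi$. Replacing
$\eta$ by the conditional mean of $\xi$ given $\eta$ increases neither $I$ nor
$\ex d$. After this replacement,
\[
  \ex{d(\xi,\eta)}=\ex{\xi\log\xi}-\ex{\eta\log\eta}.
\]
Hence $\Dcal_a(0)=\ex{\xi\log\xi}=h(a)-\log a-\gamma$. Conditional means on
finer and finer finite partitions show that $\Dcal_a(c)\to0$ as $c\to\infty$.

Continuity needs proof only at $0$. Let $\epsilon$ be the $L^1$ distance
between the law of $(\xi,\eta)$ and the product of its marginals. Under both
measures, $\xi^2\eta^2$ has mean at most $\ex{\xi^4}$. By Cauchy-Schwarz,
\[
  \ex{\eta\log\eta}\le\ex{\eta^2}-1=\operatorname{Cov}(\xi,\eta)
  \le(2\epsilon\ex{\xi^4})^{1/2}.
\]
By Pinsker's inequality, $\epsilon\to0$ as $I\to0$.

From $\log\lambda\le\lambda-1$ with $\lambda=\sqrt{\eta/\xi}$ we get
$d(\xi,\eta)\ge(\sqrt\xi-\sqrt\eta)^2$. Shannon's lower bound for the squared
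error now gives $\Dcal_a(c)\ge4^{-c}e^{2H}/(2\pi e)>0$, where $H$ is the
differential entropy of $\sqrt\xi$. For $a=1$ we have $H=1+\gamma/2-\log2$. A
positive convex function with limit $0$ is strictly decreasing.

Finally, let $a=1$ and let $\eta=1\pm\log2$ according to whether $\xi$ is
above or below its median $\log2$. Then $I=1$ and $\ex d=0.1582\ldots$
\end{proof}

\subsection*{The lower bound}

We use Warren's bound~\cite{W68} in the form given in~\cite{GJ95}: $J\ge W$
real polynomials of degree at most $\kappa$ in $W$ variables take at most
$(8e\kappa J/W)^W$ sign vectors in $\{-,0,+\}^J$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be large, and put $\lambda_j=j/n-\log n$ for $j=0,\dots,n^2$. Given
$q\in\Mcal$ and its parameter $\theta$, let $j(x)$ be the least $j$ with
$\lambda_j\ge\log(Nq(x))$ in case~(i), and with $\lambda_j\ge P_x(\theta)$ in
case~(ii). Put $\eta_x=\exp(\lambda_{j(x)}+1/n)$. Then
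\[
  Nq(x)\le\eta_x\le e^{3/n}(Nq(x)+1/n).
\]
The vector $\eta$ is determined by the signs of $N(n^2+1)$ polynomials, namely
$NP_x-e^{\lambda_j}\sum_{x'}P_{x'}$ or $P_x-\lambda_j$. So these vectors form
a set $\Ccal$ with at most $(n^3\kappa N/W)^W$ elements.

We have $d(\xi_x,\eta_x)\le d(\xi_x,Nq(x))+\eta_x-Nq(x)$. By~\eqref{eq:split}
and the independence of $S$ and $p$, the distortion of $\Ccal$ is at most
\[
  \ex{D(p\|\Mcal)}+\ex{d(S,N)}/N+O(1/n).
\]
Since $\ex{d(S,N)}\le\ex{(S-N)^2}/N=1/a$, the first claim follows from~(S1).

In a Boltzmann machine with $W$ parameters, the unnormalized probabilities are
multilinear in the exponentials of the parameters. So (i) holds with
$\kappa=W$, which gives the first special case.

For $\RBM^b_{n,m}$, all arguments of $\spl$ lie in $[-T,T]$, where
$T=(n+1)2^b$. On the ellipse with foci $\pm T$ and semi-minor axis $1$, the
function $\spl$ is analytic and of size $O(T)$. By Bernstein's
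theorem~\cite[Theorem~8.2]{Tr13}, some polynomial of degree $\kappa$
approximates it on $[-T,T]$ with error $O(T^2(1+1/T)^{-\kappa})$. Take
$\kappa=20nT$. As $b\le n$ and $m\le N$, the total error of the $m$ units is
below $1/n$. With the normalizing constant as one more variable, (ii) holds
with $W=(m+1)(n+1)$ and $\log_2\kappa=b+O(\log n)$. Since $W/N\to0$, we have
$\frac WN\log\frac NW\to0$, and the second special case follows.
\end{proof}

\subsection*{Three lemmas}

A \emph{face} of the cube is obtained by fixing some coordinates. For a set
$J$ of coordinates let $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$. RBMs are known to
represent parities efficiently~\cite{MCPZ13}. We need a signed and localized
version, with control of the weights.

\begin{lemma}\label{lem:cheap}
Let $n$ be large, let $B\ge4$ be an integer, and let $\theta\in\sigma\Z$ with
$|\theta|\le B$. For any face $\Phi$ and any $J$, the function
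$\theta\one_\Phi\chi_J$ is a constant plus a sum of at most $2n^3$ units, up
to an error $e^{-4n}$ per unit. The parameters lie in $\sigma\Z$ and are at
most $n^4B$ in absolute value.
\end{lemma}

\begin{proof}
Let $\nu=\sum_{i\in J}x_i$ and $\rho_j=(2\nu-2j+1)_+$ for $j=1,\dots,n$. For
$\nu\in\{0,\dots,n\}$, induction gives
\[
  \nu^2=\sum_j\rho_j,\qquad
  (-1)^\nu=1+\sum_j\alpha_j\rho_j,\qquad\alpha_j=2(-1)^j(2j-1).
\]
With $A=5nB$ we therefore have
\[
  \theta\one_\Phi\chi_J=(A+\theta)\one_\Phi
  +\sum_j(A+\theta\alpha_j)\one_\Phi\rho_j
  -A\one_\Phi-A\sum_{i,i'\in J}\one_\Phi x_ix_{i'}.
\]
Each non-zero negative term is $-A\one_\Psi$ for a face $\Psi$. Up to a
constant this is $A$ times the indicator of the complement of $\Psi$, which is
a disjoint union of at most $n$ faces. We are left with at most $2n^3$ terms
\[
  \lambda\one_\Psi=\big(\lambda(1-2\delta_\Psi)\big)_+\qquad\text{or}\qquad
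  \lambda\one_\Phi\rho_j=\big(\lambda(2\nu-2j+1-2n\delta_\Phi)\big)_+,
\]
with $\lambda\in\sigma\Z\cap[4n,9nB]$. Here $\delta_\Psi(x)$ is the Hamming
distance from $x$ to $\Psi$, an affine function with integer coefficients.
Every argument is an odd multiple of $\lambda$, so replacing $(\cdot)_+$ by
$\spl$ changes a term by at most $e^{-4n}$.
\end{proof}

The next lemma is a variant of~\cite[Lemmas~11 and~12]{J26}.

\begin{lemma}\label{lem:pieces}
Let $\ell\ge2$ and $1\le k\le\ell$. Every subset of $\{0,1\}^\ell$ can be
partitioned into sets of size $k$ and at most $\ell^k$ singletons, so that
each part $A$ is the zero set in $\{0,1\}^\ell$ of an affine function $g_A$
with integer coefficients of size $2^{O(\ell)}$.
\end{lemma}

\begin{proof}
Let $\bin(v)\in[0,2^\ell)$ be the integer with binary digits $v$. For
$A=\{v'\}$ take $g_A=\bin(v)-\bin(v')$. By the Sauer-Shelah lemma~\cite{S72},
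a set with more than $\ell^k\ge\sum_{j<k}\binom\ell j$ points realizes all
patterns on some set $J$ of $k$ coordinates. So it contains a set
$A=\{v^i:i\in J\}$ with $v^i|_J=e_i$. Put
\[
  g_A(v)=4^\ell\Big(\sum_{i\in J}v_i-1\Big)+\bin(v)-\sum_{i\in J}v_i\bin(v^i).
\]
If $\sum_{i\in J}v_i\ne1$, the first term dominates and $g_A(v)\neq0$.
Otherwise $g_A(v)=0$ exactly when $v\in A$. Remove $A$ and repeat.
\end{proof}

Odlyzko~\cite{O88} showed that the span of random vertices of the cube usually
contains no further vertices, up to sign. To keep the weights small, we need
the other vertices to be polynomially far from the span.

\begin{lemma}\label{lem:sep}
Fix $\delta\in(0,1)$, and let $s/\log n\to\infty$. Let $Y_1,Y_2,\dots$ be
non-empty lists that consist of at most $n$ independent uniform points of
$\{0,1\}^s$ in total, with $\sum_i(|Y_i|-1)\le(1-\delta)s$. Let $y_i$ be the
first point of $Y_i$, and let $V$ be the span of all $y-y_i$ with $y\in Y_i$.
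With probability $1-2^{-\Omega(s)}$,
\begin{equation}\label{eq:sep}
  \dist(y-y_i,V)\ge s^{-4}\qquad
  \text{for all $i$ and all }y\in\{0,1\}^s\setminus Y_i.
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the matrix with columns $y-y_i$, where $y$ runs through the points
of $Y_i$ after the first. Call the last $\lceil\delta s/2\rceil$ coordinates
\emph{reserved}, and let $M'$ consist of the other rows of $M$.

\emph{Step 1: $M'$ is well conditioned.} Consider an affine subspace of
codimension $\kappa$ in a coordinate space of dimension at most $s$, and let
$P$ be the orthogonal projection onto its normal space. A non-zero orthogonal
projection has a diagonal entry of size at least $1/s$. So we can choose
coordinates $j_1,\dots,j_\kappa$ in turn such that each $Pe_{j_l}$ has
distance at least $s^{-1/2}$ from the span of its predecessors. Two distinct
vertices that differ only in these coordinates have projections at least
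$s^{-1/2}$ apart. Hence a uniform vertex is closer than $1/(2\sqrt s)$ to the
subspace with probability at most $2^{-\kappa}$.

Apply this to each column of $M'$, conditioning on all other points. Here
$\kappa\ge\delta s/2$. With probability $1-2^{-\Omega(s)}$, every column has
distance at least $1/(2\sqrt s)$ from the span of the others, and then
\begin{equation}\label{eq:cond}
  \|\lambda\|_\infty\le2\sqrt s\,\|M'\lambda\|_2\qquad\text{for all }\lambda.
\end{equation}

Condition on the unreserved coordinates and assume~\eqref{eq:cond}. For each
pair $(i,y)$ fix, if possible, a vector $\lambda^*$ such that the unreserved
part of $y-y_i-M\lambda^*$ has norm below $s^{-4}$. If $(i,y)$
violates~\eqref{eq:sep}, with $\|y-y_i-M\lambda\|_2<s^{-4}$, then $\lambda^*$
exists and $\|\lambda-\lambda^*\|_\infty\le4s^{-7/2}$. Thus
\begin{equation}\label{eq:near}
  \|y-y_i-M\lambda^*\|_\infty\le5s^{-5/2}.
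\end{equation}
Let $K=\lceil2^{8/\delta}\rceil$, and call an entry of $\lambda^*$
\emph{large} if its absolute value is at least $s^{-2}$.

\emph{Step 2: at least $K$ large entries.} Condition also on the first points
of the lists. Each reserved coordinate of $M\lambda^*$ is a constant plus
$\sum_l\lambda_l^*\epsilon_l$, with independent fair bits $\epsilon_l$. By the
Littlewood-Offord inequality of Erd\H os~\cite{E45}, such a sum lies in a
given open interval of length $s^{-2}$ with probability at most $K^{-1/2}$.
The reserved coordinates are independent, so~\eqref{eq:near} has probability
at most $K^{-\delta s/4}\le4^{-s}$. There are at most $n2^s$ pairs $(i,y)$, so
with probability $1-2^{-\Omega(s)}$ this case does not occur.

\emph{Step 3: fewer than $K$ large entries.} By~\eqref{eq:near}, $y-y_i$ is
within $O(1/s)$, in the maximum norm, of the span of fewer than $K$ columns of
$M$. These are independent by~\eqref{eq:cond}. If $y-y_i$ were outside their
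span, a non-singular submatrix of order at most $K$ with entries in
$\{0,\pm1\}$ would show that the distance is at least $1/K!$. So $y-y_i$ lies
in the span. Hence $y$ is a linear combination of at most $2K$ of the random
points. The coefficients sum to $1$ on $Y_i$ and to $0$ on each other list.

Except with probability $O(n^{2K})(1-4^{-K})^s=2^{-\Omega(s)}$, every choice
of at most $2K$ of the points has this property: for each chosen point there
is a coordinate in which it is $1$ and the other chosen points are $0$. Then
every coefficient equals a coordinate of $y$, and so is $0$ or $1$. It follows
that $y\in Y_i$, so $(i,y)$ does not violate~\eqref{eq:sep}.
\end{proof}

\subsection*{The construction}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Adding a constant to $f$, we may assume $\Acal\subset(0,\infty)$. Fix
$\delta\in(0,1)$ with $R/(1-\delta)<R+\varepsilon$. Implied constants depend
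only on $R$, $\delta$ and $\Acal$. Put
\begin{gather*}
  \ell=\lceil Rr+r^{2/3}\rceil,\qquad s=\beta-\lceil\sqrt{r\beta}\,\rceil,
  \qquad n_0=n-s-\ell-r,\\
  k=\lfloor(s-2r-\ell-1)/\ell\rfloor,\qquad s'=\lfloor(1-\delta)s\rfloor.
\end{gather*}
By~\eqref{eq:scales}, we have $n_0\to\infty$, $k=O(\sqrt r)$, and
\begin{equation}\label{eq:sizes}
  rk=(1-o(1))\beta/R,\qquad n_0+s'\ge(1-\delta-o(1))n.
\end{equation}
Every power of $n$ is $2^{o(r)}$, and $r=o(\beta-s)$. So for large $n$, any
element of $\sigma\Z$ of size $2^{s+O(r)}$ is an admissible parameter. Call a
random number of units \emph{negligible} if its expectation is $o(N/n^2)$.

Write $x=(t,y,v,z)$, with parts of lengths $n_0$, $s$, $\ell$ and $r$. A pair
$(t,y)$ is a \emph{row}, and $f(t,y,\cdot,\cdot)$ is its \emph{content}. The
contents are independent and identically distributed. We generate them in two
stages. First we draw contents for rows labelled $(t,j)$, $1\le j\le2^s$. Then,
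independently for each $t$, we assign the \emph{addresses} $y\in\{0,1\}^s$ to
these rows by a uniform random bijection. This gives the correct law of $f$.
Steps 1 and 2 use only the first stage.

\medskip\noindent\emph{Step 1: cutting rows into pieces.}
Given a row and $z_0\in Z$, color each $v\in\{0,1\}^\ell$ by the word
$\omega\in\Ccal$ on the corresponding block. Partition each color class by
Lemma~\ref{lem:pieces}, following a fixed rule. For each part $A$, we say that
the row \emph{uses the type} $\tau=(z_0,\omega,A)$. Since
$k\log\ell=o(r^{2/3})$, a row uses at most
\[
  Q=\frac{2^r}r\Big(\frac{2^\ell}k+2^{Rr}\ell^k\Big)
   =(1+o(1))\frac{2^{r+\ell}}{rk}
\]
types. The number $\Theta$ of possible types is at most
$2^r\cdot2^\ell\cdot2^{\ell k+1}\le2^{s-r}$.

\medskip\noindent\emph{Step 2: bundling rows that use the same type.}
By Kabatyanskii and Panchenko~\cite{KP88}, $\{0,1\}^{n_0-1}$ is covered by
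$(1+o(1))2^{n_0-1}/n_0$ Hamming balls of radius one. The product of their set
of centers with $\{0,1\}$ is a set of $(1+o(1))2^{n_0}/n_0$ \emph{centers} in
$\{0,1\}^{n_0}$, and every $t$ is adjacent to one of them. Assign each $t$ to
an adjacent center, and call the resulting classes \emph{cells}. (Coverings by
such spheres are also used in~\cite{AGGJK21}.)

Fix a cell and a type $\tau$. Let $T$ be the maximum, over $t$ in the cell, of
the number of rows $(t,\cdot)$ that use $\tau$. Distribute all these rows
among $U=\lceil n_0T/(n_0+s')\rceil$ \emph{bundles} as follows. For each $t$,
give one row to each bundle as long as rows are available. At most
$n_0(T-U)\le s'U$ rows remain, and we give at most $s'$ of them to each bundle.
A bundle then has at most $n$ rows. If $Y_t$ is the list of addresses of its
rows $(t,\cdot)$, then $\sum_t(|Y_t|-1)_+\le s'$.

For fixed $t$, the number of rows using $\tau$ is binomial. Its mean $\mu_\tau$
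does not depend on $t$, and $\sum_\tau\mu_\tau\le2^sQ$. Its variance is at
most $\mu_\tau$, so $\ex{(T-\mu_\tau)_+}\le\sqrt{n\mu_\tau}$. Hence a cell has
at most $n_02^sQ/(n_0+s')$ bundles, plus an excess with mean at most
\[
  \Theta+\sum_\tau\sqrt{n\mu_\tau}\le\Theta+\sqrt{n\Theta2^sQ}
  \le2\sqrt n\,2^{s-r/2}Q.
\]
Summed over the cells, the excess is negligible. By~\eqref{eq:sizes}, the main
term sums to at most
\begin{equation}\label{eq:count}
  (1+o(1))\frac{2^{n_0+s}Q}{n_0+s'}
  \le(1+o(1))\frac R{1-\delta}\cdot\frac N{n\beta}.
\end{equation}

\medskip\noindent\emph{Step 3: one unit for each bundle.}
For a type $(z_0,\omega,A)$, let $\psi$ be the affine function of $z$ for
which $\psi(z_0)=5n$ and $\psi(z_0\oplus e_j)$ is $\spl^{-1}(\omega_j)$ rounded
to $\sigma\Z$. Then $|\psi|\le6n^2$ on the cube, and $\psi\le-4n-1$ at distance
two or more from $z_0$. (This resembles the star tuples of~\cite{MR17}.) Fix
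an integer $\Lambda=2^{O(r)}$ with $\Lambda\ge4n+\max|n^3g_A+\psi|$ for all
types.

Now assign the addresses. The addresses of any $2n$ or fewer distinct rows are
within $2n^22^{-s}$ of independent uniform points, in total variation. So by
Lemma~\ref{lem:sep}, the non-empty lists $Y_t$ of a bundle
satisfy~\eqref{eq:sep} with probability $1-2^{-\Omega(s)}$. If they do not,
split the bundle into single rows, for which~\eqref{eq:sep} is trivial. This
adds a negligible number of bundles.

For each bundle we claim that there is an affine function $g(t,y)$, with
coefficients in $\sigma\Z$ of size $2^{s+O(r)}$, such that:
\begin{itemize}
\item $|g|\le1/n$ on the rows of the bundle, and $|g|\ge\Lambda$ on all other
  rows,
\item $g\le-\Lambda$ unless $t$ lies in the cell of the bundle or is its
  center.
\end{itemize}
Let $y_t$ be the first point of $Y_t$, and let $w$ be a standard Gaussian
vector in $V^\perp$. By~\eqref{eq:sep} and a union bound, with positive
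probability $\|w\|_2\le2\sqrt s$ and $|w\cdot(y-y_t)|\ge s^{-4}2^{-s}/(4n)$
whenever $Y_t\ne\emptyset$ and $y\notin Y_t$. Rescale such a $w$ so that this
lower bound becomes $\Lambda+1$, and round its entries to $\sigma\Z$. Rounding
changes each $w\cdot(y-y_t)$ by at most $s\sigma\le1/n$.

Put $C=\lceil\|w\|_1\rceil+\Lambda$ and $g(t,y)=w\cdot y+\alpha(t)$. Here
$\alpha$ is the affine function that equals $3C$ at the center, $-w\cdot y_t$
at each neighbor $t$ with $Y_t\ne\emptyset$, and $-C$ at the other neighbors.
At distance $j\ge2$ from the center, $\alpha\le jC-3(j-1)C\le-C$. This proves
the claim.

We choose these functions in a symmetric way. For each bundle of Step~2, draw
an independent uniform $\zeta\in\{0,1\}^s$. Apply a fixed rule for splitting
and for choosing $g$ to the addresses shifted by $\oplus\,\zeta$, and then
substitute $y\oplus\zeta$ for $y$. The shift is an affine isometry of the
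cube, so all the stated properties are preserved.

The unit of a bundle of type $(z_0,\omega,A)$ is
\[
  \spl\big(g(t,y)+n^3g_A(v)+\psi(z)\big).
\]
Up to an error $e^{-4n}$, it behaves as follows.
\begin{itemize}
\item If $(t,y)$ is not in the bundle, it equals $g+n^3g_A+\psi$ when
  $g\ge\Lambda$, and $0$ otherwise.
\item If $(t,y)$ is in the bundle and $v\notin A$, it equals $g+n^3g_A+\psi$
  when $g_A(v)>0$, and $0$ otherwise.
\item If $(t,y)$ is in the bundle and $v\in A$, it equals $\omega_j+O(1/n)$ at
  $z=z_0\oplus e_j$, it equals $5n+O(1/n)$ at $z=z_0$, and it is $0$ elsewhere.
\end{itemize}
For given $(t,y,v)$ and $z_0\in Z$, exactly one unit is in the third case, and
its word $\omega$ is the restriction of $f$ to that block. There are at most
$N$ units, so their sum is
\begin{equation}\label{eq:sum}
  f(x)+5n\one_Z(z)+G(t,y)+L(x)+O(1/n).
\end{equation}
Here $G=\sum g\,\one_{\{g\ge\Lambda\}}$, summed over the units, and $L$ is
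affine in $z$ for each fixed $(t,y,v)$. At a given $t$, only the units of two
cells contribute, and there are at most $2n2^sQ=2^{s+O(r)}$ of them. So the
coefficients of $L$ lie in $\sigma\Z$ and have size $2^{s+O(r)}$. The values
of $G$ lie in $\sigma\Z$ too, but the same argument bounds them only by
$2^{2s+O(r)}$. This is too large for a cancellation row by row.

\medskip\noindent\emph{Step 4: the Fourier coefficients of $G$.}
Condition on the first stage, fix $t$, and write
$G(t,y)=\sum_J\widehat G(t,J)\chi_J(y)$. Let $\varphi_i(y)$ be the contribution
to $G(t,y)$ of the $i$th bundle of Step~2, including all its parts if it was
split. At most $2^{s+O(r)}$ bundles contribute, and $|\varphi_i|\le B_0$ for
some $B_0=2^{s+O(r)}$.

Suppose for a moment that the addresses of a bundle were independent and
uniform. Then the shifted addresses would be independent of $\zeta$. So the
mean of $\varphi_i(y)$ would be a number $\bar\varphi_i$ that does not depend
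on $y$. If the bundles $i$ and $i'$ have no row in common, the total variation
bound of Step~3 therefore gives
\[
  \big|\ex{(\varphi_i(y)-\bar\varphi_i)(\varphi_{i'}(y)-\bar\varphi_{i'})}\big|
  =O(n^22^{-s}B_0^2).
\]
Each bundle shares a row with at most $nQ=2^{O(r)}$ bundles, and for such
pairs we use the bound $4B_0^2$. Summing over all pairs, we find for every $y$
\[
  \Big\langle\Big(G(t,y)-\sum_i\bar\varphi_i\Big)^2\Big\rangle
  \le2^{s+O(r)}B_0^2.
\]
By Parseval's identity, the same bound holds for
$\ex{\sum_{J\ne\emptyset}\widehat G(t,J)^2}$. Also
$|\widehat G(t,\emptyset)|\le2^{s+O(r)}B_0$. By Cauchy-Schwarz,
$\ex{\sum_J|\widehat G(t,J)|}\le2^{s+O(r)}B_0$. Hence there is a deterministic
integer $B=2^{s+O(r)}$ with
\begin{equation}\label{eq:fourier}
  \Big\langle\sum_J|\widehat G(t,J)|\Big\rangle\le2^sB\qquad\text{for all }t.
\end{equation}

\medskip\noindent\emph{Step 5: cancellation.}
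Round each $\widehat G(t,J)$ towards zero to $\sigma\Z$. This changes $G$ by a
function with values in $\sigma\Z$ of size at most $2^s$, which we move
into~$L$. Enlarge $B=2^{s+O(r)}$ so that it bounds $5n$ and all coefficients
of $L$. We now write the three unwanted functions in~\eqref{eq:sum} as sums of
terms $\theta\one_\Phi\chi_J$ with $\theta\in\sigma\Z$ and $|\theta|\le B$.
\begin{itemize}
\item The function $5n\one_Z$ takes at most $2^r$ terms.
\item The function $L$ takes $r+1$ terms for each $(t,y,v)$, so $(r+1)2^{n-r}$
  in all.
\item The function $G$ takes at most
  $\sum_{t,J}\lceil|\widehat G(t,J)|/B\rceil$ terms. By~\eqref{eq:fourier},
  this number has mean at most $2^{n_0+s+1}\le2^{n-r}$.
\end{itemize}
By Lemma~\ref{lem:cheap}, each term is cancelled, up to a constant, by at most
$2n^3$ units with parameters in $\sigma\Z$ of size $2^{s+O(r)}$.
By~\eqref{eq:scales}, the number of these units is negligible.

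By Markov's inequality, with probability tending to $1$ all negligible
contributions together are $o(N/n^2)$, and hence $o(N/(n\beta))$. In that case
\eqref{eq:count} shows that we have used at most $(R+\varepsilon)N/(n\beta)$
units. All parameters are admissible, and the sum of the units is
$f+\text{const}+O(1/n)$.
\end{proof}

\subsection*{The limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives $\liminf\ex{D(p\|\Mcal)}\ge\Dcal_a(c)$. We use
its first special case for those $n$ with $b>n$, and the second for those with
$b\le n$. For $c=\infty$ there is nothing to prove. It remains to show that
\begin{equation}\label{eq:goal}
  \ex{(D(p\|\Mcal)-\Dcal_a(c))_+}\to0.
\end{equation}
We have $D(p\|\Mcal)\le D(p\|u)\le\log(N\sum_xp(x)^2)$ and
$\ex{N\sum_xp(x)^2}\le1+1/a$. So the errors are uniformly integrable, and it
suffices to prove that the positive part in~\eqref{eq:goal} tends to $0$ in
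probability. For $c=0$ this follows from~\eqref{eq:split} with $\eta_x=1$ and
the law of large numbers.

Let $c>0$, and fix $0<R<c$ and $\varepsilon>0$. Take a code $\Ccal$ of length
$r$ as in~(S2). On each block let $\eta$ be the codeword with the least
distortion from $\xi$, with ties broken by a fixed rule. The average
distortions of the $N/r$ blocks are independent. They have mean at most
$\Dcal_a(R)+\varepsilon$, and bounded variance because the alphabet is fixed.
Also $S/N\to1$ in probability. By~\eqref{eq:split}, with probability tending
to $1$,
\[
  D(p\|\eta/S')\le\Dcal_a(R)+2\varepsilon.
\]
Since $R<c$, Theorem~\ref{thm:rep} applies to $f=\log\eta$. With probability
tending to $1$ it yields $q\in\RBM^{[b]}_{n,m}\subseteq\Mcal$ with
$\log q=\log(\eta/S')+O(1/n)$. Hence $D(p\|\Mcal)\le\Dcal_a(R)+3\varepsilon$.
Letting $R\uparrow c$ and $\varepsilon\downarrow0$ and using
Lemma~\ref{lem:D} proves~\eqref{eq:goal}.
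\end{proof}

\end{document}
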